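# Mazes in the Dark: Near-Tight Bounds for Anonymous Single-Goal Navigation via Rollout Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can imitate standard algorithms for searching an unknown tree with rollout feedback (Kim et al., 2026). Imitation does not tell us how much better another policy could be. We therefore ask: *how fast can any policy navigate a maze from such feedback?* We study mazes with at most $n$ edges and one goal. State names reveal nothing about location, and each visited state comes with $k$ random rollouts that are not charged to the budget. With the usual feedback, which reports whether rollouts reach the goal before a fixed cutoff, every policy needs $\Omega(n^2/\log^3(nk))$ steps in the worst case. This is nearly the cost of a blind random walk. We then show that a random cutoff, or a linear length penalty, changes the exponent. With a depth cap of order $n^2\log n$, one simple policy solves every such maze with high probability in $O((n+n^{3/2}k^{-1/4})\log^2 n)$ steps. This is optimal up to logarithmic factors over all policies and all feedback computed from path and rollout lengths, even on grid mazes.

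## 1 Introduction

Kim et al. (2026) introduced *unknown tree search with bandit feedback*. An agent repeatedly selects a frontier state of a hidden tree, and learns its children and one noisy estimate of its value. They showed that Transformers can represent and approximately learn six reference policies, including a variant of UCT, and suggested that reinforcement learning may improve performance further. One of their two synthetic benchmarks is navigation, where the tree consists of the walks in a maze.

A random walk solves a maze with $n$ edges in $O(n^2)$ steps, while the goal may be at distance $\Omega(n)$. To locate the room for improvement between these bounds, we ask:

> *How many steps can rollout feedback save, under the best possible search policy?*

We answer this up to logarithmic factors for single-goal mazes with anonymous states. Anonymity reflects the state tokens in the theory of Kim et al. It costs their reference policies nothing, since none of them reads coordinates.

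| Feedback | Lower bound, all policies | Upper bound |
|---|---|---|
| Fixed cutoff | $n^2/\log^3(nk)$ (Theorem 3) | $n^2$ (random walk) |
| Random cutoff or length penalty | $n+n^{3/2}k^{-1/4}/\log^{3/4}n$ (Theorem 2) | $(n+n^{3/2}k^{-1/4})\log^2n$ (Theorem 1) |

*Table 1: Worst-case number of steps, up to constants, for anonymous single-goal mazes with at most $n$ edges, $k$ rollouts per step, and depth cap $\lceil 200n^2\ln n\rceil$.*

Within this setting, our contributions are as follows:

- We give a policy, *duel sampling*, that attains the upper bound in the second row on every maze, including mazes with dead ends, rooms and cycles.
- We prove that no feedback based on rollout lengths improves its worst case by more than logarithmic factors. For random cutoffs and general graphs, we also match its finer dependence on the hitting time when $k$ is not too large.
- We show that fixed-cutoff feedback saves at most logarithmic factors in the worst case, even with polynomially many rollouts.

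## 2 Related Work

**Transformers and Search.** Our starting point is the formulation of Kim et al. (2026), whose theorems concern representation and give no bounds on search time. Yang et al. (2026) prove that policy gradient teaches a Transformer randomized depth-first search on hidden trees, without value feedback.

**Controlled Random Walks.** The quadratic baseline goes back to Aleliunas et al. (1979). A controller who knows the graph can accelerate a walk by steering it occasionally (Azar et al., 1996; Bukh and Dubroff, 2026) or by choosing between two proposed steps (Georgakopoulos et al., 2022). Restarting from promising states is the idea of Aldous and Vazirani (1994). Our policy also chooses between two proposals, but it knows neither the graph nor its position.

**Search with Noisy Guidance.** The closest model is that of Markov chains with rewinding (Azarmehr et al., 2026b). Given estimates of the *optimal* remaining time with noise of scale $\lambda$, Azarmehr et al. (2026a) reach the target at cost $O(\lambda^2\,\mathrm{OPT}\log\mathrm{OPT})$. In a corridor of length $n$ with constant relative noise, this bound is $O(n^3\log n)$. Our feedback is different: it estimates the value of a *random* policy. Boczkowski et al. (2016) study trees with noisy directional advice. Karp and Pearl (1983) and Aldous (1992) study search in branching random walks with observed positions.

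**Ideas Used in the Proofs.** Taking large trial steps to overcome noise is familiar from evolution strategies (Beyer, 1998). Our contraction argument is a discrete analogue of Liouville's formula, by which a flow of positive divergence dilutes every density. Theorem 2 follows the principle that selection bias is limited by the square root of the information used (Russo and Zou, 2016). The same principle limits bacterial chemotaxis (Mattingly et al., 2021).

## 3 Problem Formulation and Model Interfaces

A *maze of size $n$* is a connected simple graph with at most $n$ edges, a start cell, and a different goal cell $g$. It is a *grid maze* if it is an induced subgraph of the square grid.

The states are the walks from the start that have length at most $D$ and contain $g$ only as their last cell, if at all. A state $\rho$ has length $|\rho|$ and last cell $x(\rho)$. Its children are its one-step extensions. It is a *goal state* if $x(\rho)=g$.

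The root is visited initially. At each step, the policy visits an unvisited child of a visited state and receives its feedback and its list of children. The policy *succeeds* if it visits a goal state within its budget of $T$ steps.

Let $(X_j)$ be simple random walk on the maze and let $\tau$ be its hitting time of $g$. Write
$$h(x)=\mathbb E_x\tau,\qquad H=\max_xh(x),\qquad L=\ln n .$$
Always $H\le 2n^2$; see Appendix B.1.

### 3.1 Feedback Signals

When $\rho$ is visited, the environment draws $k\ge1$ independent copies $\tau_1,\dots,\tau_k$ of $\tau$ from $x(\rho)$. Feedback is *length-based* if it is any function, possibly randomized, of $(|\rho|,\tau_1,\dots,\tau_k)$. We use three examples, each an average over $i\le k$:

- **Fixed cutoff:** the average of $\mathbf 1[|\rho|+\tau_i\le D]$. This is the Monte Carlo signal of Kim et al. for one goal of reward 1. They take $D=T$.
- **Random cutoff:** the average of $\mathbf 1[|\rho|+\tau_i\le U_i]$, where the $U_i$ are independent and uniform on $[0,D]$.
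- **Length penalty:** the average of $(1-(|\rho|+\tau_i)/D)_+$. This is the Monte Carlo signal when a goal state of length $j$ has reward $1-j/D$.

We call the last two signals *graded*. Both have mean
$$V(\rho)=\mathbb E_{x(\rho)}\big(1-(|\rho|+\tau)/D\big)_+ .$$

### 3.2 Search Algorithm

Duel sampling keeps one current state. In each round it extends that state by two independent random walks of $m$ steps. It estimates the value of each endpoint from $m$ fresh descendants, found by the uniform path sampling rule of Kim et al. It then moves to one endpoint, with a bias *linear* in the difference of the estimates. Appendix A gives the pseudocode.

### 3.3 Model Interfaces

States are *anonymous*: the children of each state are listed in an independent uniformly random order and are named by order of discovery. A policy is any randomized function of its observations. The lower bounds therefore cover every Transformer that reads such state tokens, whatever its size, training method or use of chain of thought.

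## 4 Theoretical Analysis of Navigation with Rollout Feedback

In all four theorems, mazes are anonymous and have one goal, $n$ is sufficiently large, and $c,C>0$ are absolute constants.

**Theorem 1 (Navigation with Graded Feedback).** *Consider any maze of size $n$ with $100HL\le D\le n^3$, and either graded signal. Duel sampling, given only $n$, $k$ and $D$, succeeds with probability at least $1-1/n$ within*
$$C\left(nL^2+\sqrt{nD}\;k^{-1/4}L^{3/2}\right)$$
*steps. In particular, with $D=\lceil200n^2L\rceil$ it solves every maze of size $n$ in $O((n+n^{3/2}k^{-1/4})L^2)$ steps.*

If $D$ is of order $HL$, the bound is $\tilde O(n+\sqrt{nH}\,k^{-1/4})$. With one rollout per step, this is the geometric mean of the size of the maze and the time a blind walk needs.

**Theorem 2 (Limit of Length-Based Feedback).** *There is a grid maze of size $n$ with the following property. For every $k$, every $D$ and every length-based feedback, every policy with budget*
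$$T\le c\left(n+n^{3/2}k^{-1/4}L^{-3/4}\right)$$
*succeeds with probability at most $1/n$, even if it knows the maze.*

**Theorem 3 (Fixed-Cutoff Feedback).** *For every $k$ and every $D\ge n$, there is a grid maze of size $n$, with its goal within distance $D$, on which every policy with fixed-cutoff feedback and budget $T\le cn^2/\ln^3(nk)$ succeeds with probability at most $1/n$.*

**Theorem 4 (Dependence on the Hitting Time).** *Let $CnL\le D\le n^2L$ and $k\le (D/(nL))^2$. There is a connected graph with a goal, at most $n$ edges, maximum degree 3 and $100HL\le D$, with the following property. Under random-cutoff feedback, every policy with budget $T\le c\sqrt{nD/L}\;k^{-1/4}$ succeeds with probability at most $1/3$ from some start cell, which is not disclosed to it.*

In its range, Theorem 4 matches Theorem 1 within a factor $O(L^2)$.

Appendices B.2–B.5 contain the proofs. The proof of Theorem 1 has three parts:

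1. **Balancing signal and noise.** The value changes by $O(n/D)$ per step, so two $m$-step candidates differ by about $n\sqrt m/D$ at most. Their estimates have noise about $1/\sqrt{mk}$. We equate these two scales.
2. **Diluting the density.** The function $-h$ has Laplacian 1 at every non-goal cell. A linear bias toward higher value therefore acts as a flow of constant positive divergence. By reversibility, each round shrinks the maximum density of the current cell by a factor $1-\tilde\Theta(\sqrt m/n)$, whatever the geometry.
3. **Counting cells.** Once the density is small at every non-goal cell, almost all the probability has reached the goal.

For Theorem 2, the obstacle is that the policy can branch anywhere and pool observations across its whole tree. We show that, until an unlikely event occurs, a short list of checkpoints predicts the feedback well. We then sum a change-of-measure bound over all possible lists.

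> **Finding:** In worst-case anonymous single-goal navigation with one rollout per step and depth cap $\lceil200n^2\ln n\rceil$, randomizing the rollout cutoff lowers the optimal number of steps from $n^{2-o(1)}$ to $n^{3/2+o(1)}$. No length-based signal lowers the exponent further.

## 5 Discussion and Conclusion

In this setting, the room for improving a search policy depends on the feedback. With a fixed cutoff and polynomially many rollouts, no training method can give a polynomial worst-case gain over a random walk. With a graded signal and one rollout, a gain of $\sqrt n$ is available and is the best possible, up to logarithmic factors.

**Limitations and Future Directions.** Like Kim et al., we count visited states and do not charge for rollouts. The traces in their experiments display coordinates. A policy that exploits these can run depth-first search on cells and falls outside our lower bounds. We do not treat finding the best of several goals, and the graphs in Theorem 4 are not grid mazes. We also leave open the logarithmic gaps, the performance of the greedy and UCT policies under graded feedback, and whether a Transformer can learn duel sampling.

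## References

- D. Aldous. Greedy search on the binary tree with random edge-weights. *Combin. Probab. Comput.*, 1992.
- D. Aldous and U. Vazirani. "Go with the winners" algorithms. *FOCS*, 1994.
- R. Aleliunas, R. Karp, R. Lipton, L. Lovász, and C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. *FOCS*, 1979.
- Y. Azar, A. Broder, A. Karlin, N. Linial, and S. Phillips. Biased random walks. *Combinatorica*, 1996.
- A. Azarmehr, S. Behnezhad, and A. Ghafari. Caterpillar of thoughts: The optimal test-time algorithm for large language models. arXiv:2603.22784, 2026a.
- A. Azarmehr, S. Behnezhad, A. Ghafari, and M. Sudan. Markov chains with rewinding. arXiv:2602.16028, 2026b.
- H.-G. Beyer. Mutate large, but inherit small! *PPSN*, 1998.
- L. Boczkowski, U. Feige, A. Korman, and Y. Rodeh. Searching trees with permanently noisy advice: Walking and query algorithms. arXiv:1611.01403, 2016.
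- B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 1988.
- B. Bukh and Q. Dubroff. Faster random walks via infrequent steering. arXiv:2605.18712, 2026.
- A. Chandra, P. Raghavan, W. Ruzzo, R. Smolensky, and P. Tiwari. The electrical resistance of a graph captures its commute and cover times. *STOC*, 1989.
- A. Georgakopoulos, J. Haslegrave, T. Sauerwald, and J. Sylvester. The power of two choices for random walks. *Combin. Probab. Comput.*, 2022.
- R. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence*, 1983.
- J. Kim, T. Zeng, Z. Lin, M. Lee, C. Lee, J. Sohn, H. I. Koo, and K. Lee. Transformers in the dark: Navigating unknown search spaces via bandit feedback. *TMLR*, 2026. arXiv:2603.24780.
- H. Mattingly, K. Kamino, B. Machta, and T. Emonet. *Escherichia coli* chemotaxis is information limited. *Nature Physics*, 2021.
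- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- T. Yang, Y. Huang, Y. Liang, and Y. Chi. Agentic Transformers provably learn to search via reinforcement learning. arXiv:2606.00183, 2026.

## A Details and Pseudocode of Duel Sampling

The parameters are
$$m=\Big\lceil L+\frac{D}{n\sqrt k}\Big\rceil,\qquad \Lambda=\frac{4n}{D},\qquad \delta=\Lambda\sqrt{mL},\qquad \beta=\frac1{150\delta},$$
$$\theta=\frac{2\beta m}{D}=\frac{\sqrt{m/L}}{300n},\qquad R=\Big\lceil\frac{3L}{\theta}\Big\rceil .$$
Let $\sigma(z)=\max(-1,\min(1,\beta z))$, which is an odd function.

**Algorithm 1: Probe$(\rho)$**

1. Repeat $m$ times: descend from $\rho$ through uniformly random children until an unvisited state is reached, visit it, and record its feedback.
2. Return the average of the $m$ records.

**Algorithm 2: Duel Sampling**

If $4mR>D/2$, follow a single random walk from the root. Otherwise, let $\rho$ be the root and repeat $R$ times:

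1. Extend $\rho$ by two independent $m$-step random walks, visiting any unvisited states on them. Stop if either reaches a goal state. Call the endpoints $\rho_1$ and $\rho_2$.
2. Set $\widehat V_1=\mathrm{Probe}(\rho_1)$ and then $\widehat V_2=\mathrm{Probe}(\rho_2)$.
3. Set $\rho=\rho_1$ with probability $\frac12\big(1+\sigma(\widehat V_1-\widehat V_2)\big)$, and $\rho=\rho_2$ otherwise.

A probe that finds a goal state has already succeeded. For the analysis we let the algorithm continue in that case. A descent that arrives at an already visited goal state stops there and records its value $V$.

## B Proofs of the Theorems

### B.1 Random Walk Preliminaries

The commute time between two cells equals twice the number of edges times their effective resistance (Chandra et al., 1989). Adjacent cells have resistance at most 1, so
$$|h(x)-h(y)|\le 2n\quad\text{for adjacent }x,y. \tag{1}$$
In particular $H\le2n^2$. Markov's inequality and the Markov property give
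$$\mathbb P_x(\tau>t)\le 2^{-\lfloor t/(2H)\rfloor}. \tag{2}$$
The process $h(X_{j\wedge\tau})+(j\wedge\tau)$ is a martingale. Finally, by Hoeffding's maximal inequality, a simple random walk on $\mathbb Z$ reaches distance $a$ within $t$ steps with probability at most $2e^{-a^2/(2t)}$.

### B.2 Proof of Theorem 1

**Budget.** Since $D\le n^3$, we have $L\le m\le 4n^2L$. Consequently,
$$2m/D\le\delta,\qquad \delta\ge 4/n^2,\qquad\beta\le n^2,\qquad \frac1{300n}\le\theta\le\frac1{150}. \tag{3}$$
A round visits at most $4m$ states. The total is at most $4mR\le 16mL/\theta=4800\,n\sqrt m\,L^{3/2}$, which is within the claimed bound.

By (2) and $D\ge100HL$, we have $\mathbb P_x(\tau>D/2)\le n^{-17}$ for every $x$. This settles the case $4mR>D/2$. From now on $4mR\le D/2$, so every visited state has length at most $D/2$.

**Values.** Put $u=-h/D$. For $|\rho|\le D/2$,
$$V(\rho)=1-\frac{|\rho|}D+u(x(\rho))+e(\rho),\qquad 0\le e(\rho)\le n^{-17}. \tag{4}$$
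Indeed, $e(\rho)=\mathbb E(|\rho|+\tau-D)_+/D\le (H/D)\,\mathbb P(\tau>D/2)$. By (1) and (4), the values of a visited state and its parent differ by at most $\Lambda$.

**Lemma 1 (Probes).** *Conditionally on the past, $\mathrm{Probe}(\rho)$ has mean $V(\rho)$. It is within $63\delta$ of $V(\rho)$ with probability at least $1-n^{-14}$.*

*Proof.* The value of a non-leaf state is the average of its children's values. By optional stopping, the endpoint $w_i$ of the $i$th descent satisfies $\mathbb E[V(w_i)\mid\text{past}]=V(\rho)$. Its record $v_i$ has conditional mean $V(w_i)$. This proves the first claim.

The sum $\frac1m\sum_i(v_i-V(w_i))$ consists of $mk$ martingale increments, each confined to an interval of length $1/(mk)$. Since $mk\delta^2=m^2k\Lambda^2L\ge16L$, the Azuma–Hoeffding inequality shows that the sum exceeds $\delta$ in absolute value with probability at most $2n^{-32}$.

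Two adjacent non-goal cells cannot both have degree one, because the maze is connected. A descent therefore reaches any given state $2j$ levels below $\rho$ with probability at most $2^{-j}$. To go further, it must pass through a visited state at that level, and there are at most $n^3$ of these.

Take $j=\lceil30L\rceil$. All $m\le n^3$ descents then have length at most $62L$, except with probability $n^62^{-j}\le n^{-14.7}$. In that case $|V(w_i)-V(\rho)|\le62L\Lambda\le62\delta$ for all $i$. ∎

**Lemma 2 (Candidates).** *For $j\le 2m$, we have $\mathbb P_x\big(|u(X_{j\wedge\tau})-u(x)|>9\delta\big)\le n^{-14}$.*

*Proof.* The martingale $u(X_{j\wedge\tau})-(j\wedge\tau)/D$ has increments bounded by $\Lambda$. It moves by more than $8\delta$ with probability at most $2\exp(-64\delta^2/(4m\Lambda^2))=2n^{-16}$. By (3), $(j\wedge\tau)/D\le\delta$. ∎

**One Round.** For non-goal cells $x,y$, define
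$$K(x,y)=\mathbb P_x(X_m=y,\ \tau>m),$$
$$A(x,y)=K(x,y)\sum_{z\ne g}K(x,z)\big(1+\sigma(u(y)-u(z))\big).$$
Let $\eta=n^{-10}$. We claim that, given any past with current cell $x$,
$$\mathbb P(\text{the round does not stop, and the next cell is }y)\le A(x,y)+\eta. \tag{5}$$

Condition on candidates that end at non-goal cells $y,z$ with $|u(y)-u(z)|\le18\delta$. They have equal length, so by (4) and Lemma 1,
$$\big|\mathbb E(\widehat V_1-\widehat V_2)-(u(y)-u(z))\big|\le n^{-17}.$$
Also $|\widehat V_1-\widehat V_2|\le145\delta$ except with probability $2n^{-14}$. The function $\sigma$ is linear on this range, and $|\sigma(w)-\beta w|\le n^2$ whenever $|w|\le1$. Hence the first candidate is chosen with probability within $n^{-11}$ of $\frac12(1+\sigma(u(y)-u(z)))$. The symmetric statement holds for the second candidate.

By Lemma 2, pairs with $|u(y)-u(z)|>18\delta$ have total probability at most $2n^{-14}$. Summing over the two ways of choosing a candidate at $y$ proves (5).

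**Lemma 3 (Dilution).** *For every $y\ne g$,*
$$\sum_{x\neq g}\deg(x)A(x,y)\le(1-\theta+\eta)\deg(y).$$

*Proof.* Reversing walks gives $\deg(x)K(x,y)=\deg(y)K(y,x)$. Since $\sigma$ is odd, the left side divided by $\deg(y)$ equals
$$\sum_{x,z\ne g}K(y,x)K(x,z)\big(1-\sigma(u(z)-u(y))\big)=\mathbb E_y\big[\mathbf 1_{\tau>2m}(1-\sigma(\Delta))\big],$$
where $\Delta=u(X_{2m\wedge\tau})-u(y)$.

Let $\kappa=\mathbb P_y(\tau\le2m)$. Optional stopping gives
$$\beta\,\mathbb E_y\Delta=\beta\,\mathbb E_y(2m\wedge\tau)/D\ge\theta(1-\kappa).$$
We always have $|\Delta|\le1$, and by Lemma 2 we have $|\beta\Delta|\le1/2$ except with probability $n^{-14}$. Therefore
$$\begin{aligned}
\mathbb E_y\big[\mathbf 1_{\tau>2m}(1-\sigma(\Delta))\big]
&=1-\mathbb E_y\sigma(\Delta)-\mathbb E_y\big[\mathbf 1_{\tau\le2m}(1-\sigma(\Delta))\big]\\
&\le1-\theta(1-\kappa)+n^{-12}-\tfrac12(\kappa-n^{-14}).
\end{aligned}$$
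This is at most $1-\theta+\eta$, because $\theta\le1/2$. ∎

**Conclusion.** Let $p_r(y)$ be the probability that the algorithm has not stopped after $r$ rounds and its current cell is $y$. Let $M_r=\max_yp_r(y)/\deg(y)\le1$. By (5) and Lemma 3,
$$M_{r+1}\le(1-\theta)M_r+2\eta .$$
Thus $M_R\le e^{-\theta R}+2\eta/\theta\le n^{-3}+600n^{-9}$. The degrees sum to at most $2n$, so the failure probability is at most $2nM_R\le1/n$. ∎

### B.3 Proof of Theorem 2

**The Maze.** Let $N=\lfloor n/8\rfloor$. Take the ring of $8N$ cells on the boundary of a $(2N+1)\times(2N+1)$ square, with the goal opposite the start. Give the start position $0$ and the goal positions $\pm4N$.

The policy explores a binary tree of addresses. Each address $w$ carries an independent uniform sign $\varepsilon_w$, and its two children have positions $x(w)+\varepsilon_w$ and $x(w)-\varepsilon_w$. We extend this rule to the infinite binary tree. Let $w_0,\dots,w_T$ be the visited addresses and put $x_t=x(w_t)$.

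Success is impossible if $T<4N$. For small $c$ we may therefore assume
$$4N\le T\le2c\,n^{3/2}k^{-1/4}L^{-3/4},$$
which forces $k=O(n^2/L^3)$. Set
$$s=\Big\lfloor\frac{N^2}{24L}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{\sqrt{s/k}}{60}\Big\rfloor,\qquad J=\Big\lfloor \frac T\ell\Big\rfloor+1,\qquad W=1280\,\ell^2JL .$$
Then $1\le\ell\le N$, $\ell=\Theta(n/\sqrt{kL})$ and $J\le2T/\ell$. For small $c$ we have $T^2\le N^2\ell/(88L)$, and hence
$$N^2/(2T)\ge22JL. \tag{6}$$

**A Stronger Signal.** Let $\mathbb P$ be the experiment in which the policy observes
$$Y_{t,i}=x_t+Z_{t,i},\qquad i\le k,$$
where the $Z_{t,i}$ are endpoints of independent $s$-step simple random walks. From $Y_{t,i}$ the policy can simulate $\tau_i$, as $s$ plus a hitting time of $\pm4N$ from $Y_{t,i}$. If $|Y_{t,i}|\ge4N$, it uses an arbitrary value.

All $(T+1)k\le n^4$ of these walks stay within distance $N$ of their origins, except with probability $2n^{-8}$. On that event, the simulated and real searches can be coupled to agree until some $|x_t|$ reaches $N$. This must happen before success. It thus suffices to prove $\mathbb P(E)\le 2n^{-4}$, where
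$$E=\{\text{some }|x_t|\ge N,\text{ and all }|Z_{t,i}|\le N\}.$$
By fixing the randomness of the policy and of the simulation, we may assume that $w_t$ is a function of $Y_0,\dots,Y_{t-1}$.

**Sketches.** A *sketch* $f$ marks at most $J$ times in $\{0,\dots,T\}$, including time 0, and attaches an integer in $(-N,N)$ to each. There are at most $(2N(T+1))^J\le n^{3J}$ sketches.

An address is marked if it is visited at a marked time. The *prediction* $f_t$ is the integer at the nearest marked ancestor of $w_t$, counting $w_t$ itself. We add 1 if needed to match the parity of the depth of $w_t$. Thus $f_t$ depends only on $f$ and $w_0,\dots,w_t$. Moreover $|f_t|\le N$, and $x_t-f_t$ is even.

Let $\mathrm{cost}_f(t)=\sum_{j\le t}(x_j-f_j)^2$. Call time $t$ *bad* if $|x_t|\ge N$, or if every sketch has $\mathrm{cost}_f(t)>W$. Time 0 is not bad.

**Lemma 4 (Uninformed Search).** *If $(w_0,\dots,w_T)$ is independent of the signs, then a bad time occurs with probability at most $2n^{-19J}$.*

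*Proof.* Condition on the addresses. By (6), some $|x_t|\ge N$ with probability at most $2Te^{-N^2/(2T)}\le n^{-19J}$.

Repeatedly cut off a lowest subtree with at least $\ell$ nodes. This splits the visited tree into at most $J$ connected pieces, each with fewer than $2\ell$ nodes. For a piece $P$, let $G_P$ be the largest absolute difference between the position of a node of $P$ and that of its top node.

The $G_P$ are independent, since they use the signs of disjoint sets of addresses. A sum $S$ of at most $2\ell$ independent signs satisfies $\mathbb Ee^{S^2/(8\ell)}\le\sqrt2$. Therefore $\mathbb Ee^{G_P^2/(8\ell)}\le2\sqrt2\,\ell\le n$, and Markov's inequality gives
$$\Pr\Big(8\ell\sum_PG_P^2>W\Big)\le n^Je^{-W/(64\ell^2)}=n^{-19J}.$$

Suppose neither event occurs. Mark the top of each piece with its true position. The parity correction applies only to odd differences, so it at most doubles an error. This sketch has $\mathrm{cost}_f(T)\le8\ell\sum_PG_P^2\le W$. Hence no time is bad. ∎

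**Lemma 5 (Shifting a Binomial).** *Let $\mu$ be the law of $Z_{t,i}$. For even $d$ with $|d|\le2N$,*
$$\sum_{|z|\le N,\ \mu(z)>0}\frac{\mu(z)^2}{\mu(z+d)}\le e^{2d^2/s}.$$

*Proof.* For $z$ in the support with $|z|\le s/2$, put $j=(s+z)/2$. Then
$$\frac{\mu(z)^2}{\mu(z+2)\mu(z-2)}=\Big(1+\frac1j\Big)\Big(1+\frac1{s-j}\Big)\le e^{8/s}.$$
A second difference of $\ln\mu$ with step $d$ is a sum of $(d/2)^2$ second differences with step 2. As $3N\le s/2$, we obtain $\mu(z)^2/\mu(z+d)\le e^{2d^2/s}\mu(z-d)$ for $|z|\le N$. Now sum over $z$. ∎

**Change of Measure.** For a sketch $f$ and $1\le t\le T$, let $E_{t,f}$ be the event that

- $t$ is the first bad time,
- $\mathrm{cost}_f(t-1)\le W$, and
- $|Y_{j,i}-x_j|\le N$ for all $j<t$ and $i\le k$.

These events cover $E$. Each is determined by the signs and $Y_0,\dots,Y_{t-1}$.

Let $\mathbb Q_f$ be the experiment in which the observations are instead $f_j$ plus independent noise of law $\mu$. Under $\mathbb Q_f$ the addresses are independent of the signs. Lemma 4 therefore gives $\mathbb Q_f(E_{t,f})\le2n^{-19J}$.

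Put $d_j=x_j-f_j$. On $E_{t,f}$, the likelihood ratio of $\mathbb P$ to $\mathbb Q_f$ for the observations before time $t$ is
$$\Gamma=\prod_{j<t}\Gamma_j,\qquad \Gamma_j=\prod_{i\le k}\frac{\mu(Z_{j,i})}{\mu(Z_{j,i}+d_j)} .$$
Let $\Gamma_j'=\Gamma_je^{-2kd_j^2/s}$ if $|x_j|<N$ and all $|Z_{j,i}|\le N$, and let $\Gamma'_j=0$ otherwise. Given the signs and the earlier observations, $d_j$ is fixed, so Lemma 5 shows that $\Gamma'_j$ has conditional $\mathbb P$-mean at most 1. Hence $\mathbb E\prod_{j<t}\Gamma'_j\le1$, and
$$\mathbb E[\Gamma\mathbf 1_{E_{t,f}}]\le e^{2kW/s}\le n^J .$$
By the Cauchy–Schwarz inequality,
$$\mathbb P(E_{t,f})^2\le\mathbb E[\Gamma\mathbf 1_{E_{t,f}}]\;\mathbb E[\Gamma^{-1}\mathbf 1_{E_{t,f}}]\le n^J\,\mathbb Q_f(E_{t,f})\le2n^{-18J}.$$
Summing over $T\le n^2$ times and $n^{3J}$ sketches gives $\mathbb P(E)\le\sqrt2\,n^{2-6J}\le2n^{-4}$. ∎

### B.4 Proof of Theorem 3

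Put $L'=\ln(nk)$ and $N=\lfloor n/8\rfloor$. We may assume $T\ge1$, so that $L'\le n^{2/3}$. We use rings as in Appendix B.3. In each case we couple the search with one that receives constant feedback, whose visited addresses are independent of the signs.

**Short Cutoff: $D\le N^2/L'$.** Use the ring with $8N$ cells and constant feedback 0. In that experiment, a visited state followed by one of its rollouts is a simple random walk from 0. It reaches $\pm4N$ within $D$ steps with probability at most $2e^{-8N^2/D}\le2(nk)^{-8}$. There are at most $n^2k$ such walks. Thus, with probability at least $1-1/n$, the two searches coincide and neither visits a goal state.

**Long Cutoff: $D>N^2/L'$.** Use the ring with $8M$ cells, where $M=\lfloor N/(40L')\rfloor$, and constant feedback 1. Here $H=16M^2\le D/(100L')$. For small $c$ we have $T\le M^2/L'\le D/2$.

By (2), each real rollout misses the cutoff with probability at most $2(nk)^{-17}$. So the two searches coincide except with probability $2n^{-15}$. The search with constant feedback reaches $\pm4M$ with probability at most $2Te^{-8M^2/T}\le2n^{-6}$. ∎

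### B.5 Proof of Theorem 4

**The Maze.** There is $\gamma>0$ such that, for every large even $b$, some simple cubic graph on $b$ vertices has Laplacian spectral gap at least $\gamma$ (Bollobás, 1988, together with Cheeger's inequality). Take such a graph $B$ with $b=2\lfloor n/6\rfloor$, and let $\mathcal L$ be its Laplacian.

Let $\ell=\lfloor c_0D/(nL)\rfloor$ for a small constant $c_0$. Delete an edge $a_0a_0'$ of $B$. Attach a ladder with rungs $a_ia_i'$ and rails $a_{i-1}a_i$, $a'_{i-1}a'_i$ for $1\le i\le\ell$. Join $a_\ell$ and $a'_\ell$ to the goal. Every non-goal cell has degree 3, and there are at most $n$ edges. We choose the start uniformly in $B$; it suffices to bound the average success probability.

**Escape Is Rare.** For $1\le r\le\ell$, let $S_r$ consist of $B$ and rungs $1,\dots,r-1$. Let $\varphi=1$ on $B$ and $\varphi=1-i/r$ on rung $i\le r$. At each cell of $S_r$, the value of $\varphi$ is at least its average over the neighbors. Transition probabilities within $S_r$ are symmetric, so induction on $j$ gives
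$$\mathbb P(X_j=x,\ X_0,\dots,X_j\in S_r)\le\varphi(x)/b. \tag{7}$$
Since $\varphi(a_{r-1})=\varphi(a'_{r-1})=1/r$, it follows that
$$\mathbb P(\text{the walk first leaves }S_r\text{ at time }j)\le1/(rb). \tag{8}$$

**Values Are Nearly Constant.** Let $\bar h$ be the average of $h$ on $B$. Taking $r=\ell$ in (8) gives $\bar h\ge\ell b/4$.

On $B$ we have $\mathcal Lh=3$, except at $a_0$ and $a_0'$, where $|\mathcal Lh|\le4n+3$ by (1). The spectral gap yields $\sum_{x\in B}(h(x)-\bar h)^2=O(n^2)$. By (1) again, $|h-\bar h|=O(ni)$ on rung $i\ge1$. Since $h(g)=0$, we obtain
$$H=O(n\ell),\qquad\sum_{x\in S_r}(h(x)-\bar h)^2=O(n^2r^3). \tag{9}$$
Fix $c_0$ so that $100HL\le D$.

Now take $r=\lceil\sqrt\ell\,k^{-1/4}\rceil$. The assumption on $k$ gives $kr^4=O(\ell^2)$. For small $c$, the budget satisfies $T\le rb/4\le D/2$. For large $C$, the length $\ell$ is large enough that $h\ge\bar h/2$ on $S_r$. Then (4) shows that $V(1-V)=\Omega(1/L)$ at every visited state that ends in $S_r$.

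**Change of Measure.** Call an average of $k$ independent Bernoulli variables with mean $1-(|\rho|+\bar h)/D$ *null feedback*. Run the policy on the ternary tree of addresses, sending a walk to an absorbing dummy cell once it leaves $S_r$. Consider two experiments:

- Under $\mathbb Q$, every state receives null feedback.
- Under $\mathbb P'$, states whose walks have stayed in $S_r$ receive true feedback, and all others receive null feedback.

Let $F$ be the event that the walk of some visited state leaves $S_r$. The experiment $\mathbb P'$ agrees with the real search until $F$ occurs, and success requires $F$.

Under $\mathbb Q$, the addresses are independent of the start and of the child orders. Given the addresses, each visited state is a simple random walk of a fixed length from a uniform cell of $B$. By (8), $\mathbb Q(F)\le T/(rb)\le1/4$.

Apply the chain rule together with $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$. By (4), (7) and (9),
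$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P')\le(T+1)\,k\cdot O(L)\Big(\frac{nr^3}{D^2}+n^{-34}\Big)=O\Big(\frac{kr^4}{\ell^2L}\Big)+o(1)=o(1).$$
Pinsker's inequality gives $\mathbb P'(F)\le1/4+o(1)\le1/3$. ∎
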